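# Efficient estimation in biased sampling models with infinite-dimensional weight functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gilbert [*Ann. Statist.* **28** (2000) 151–194] proved that the maximum likelihood estimator of $(\theta,G)$ in an $s$-sample biased sampling model is asymptotically Gaussian and efficient when one weight function is constant and the others are known up to a Euclidean parameter $\theta$. He left open the case of nonparametric weights. Here the nonconstant log weights also contain an unknown function from a bounded, convex, symmetric class with uniform $L_2$ entropy $\mathcal E(\epsilon)=o(\epsilon^{-2})$. Such a class need not be Donsker.

We construct a corrected sieve maximum likelihood estimator for which the joint Gaussian limit theorem persists. It is efficient if the true function lies strictly inside the class. We assume a smooth parametric part, identifiability, nonsingular information, and density of bounded functions in the orthocomplement of the nuisance tangent space. No smoothness of $G$ or of a least favorable direction is needed.

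The entropy condition is exact in the following sense. In the two-sample model with weight $\exp\{\theta z+f(u)\}$, the parameter $\theta$ has a root-$n$ estimator that is asymptotically normal uniformly over laws bounded away from degeneracy if and only if $\mathcal E(\epsilon)=o(\epsilon^{-2})$.

*Key words and phrases.* Asymptotic efficiency, balancing weights, density ratio model, fat-shattering dimension, selection bias, uniform entropy.

## 1. Introduction: biased sampling models with nonparametric weights

In the model of Vardi (1985), each of $s$ samples comes from a reweighted version of one unknown distribution $G$. Gill, Vardi and Wellner (1988) found the limit theory for known weights. Gilbert, Lele and Vardi (1999) let the weights depend on a Euclidean parameter $\theta$. Gilbert (2000, Theorem 5.4) proved that the maximum likelihood estimator (MLE) of $(\theta,G)$ is then jointly asymptotically Gaussian and efficient. His Problem 8.2 concerns weights estimated nonparametrically. We ask how large a nonparametric component the weights can have before the conclusion of his theorem is lost.

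Let $s\ge2$, and let $\mathbf Y$ carry a countably generated $\sigma$-field. The observations $X_k=(I_k,Y_k)$, $k\le n$, are i.i.d. on $\mathbf X=\{1,\dots,s\}\times\mathbf Y$ with law

$$P(\{i\}\times dy)=\lambda_i\frac{w_i(y)}{W_i}\,G(dy),\qquad W_i=\int w_i\,dG\in(0,\infty),\quad \lambda_i>0. \tag{1.1}$$

The weights are

$$w_i(y)=v_i(y)\exp\{g_\theta(i,y)+f(i,y)\},\qquad \theta\in\Theta,\quad f\in\mathbf F, \tag{1.2}$$

and $\theta,f,G,\lambda$ are unknown. The known factors $v_i\ge0$ may vanish or be unbounded. As in Gilbert's theorem, the last sample is unbiased: $v_s=1$ and $g_\theta(s,\cdot)=f(s,\cdot)=0$.

Throughout, $\Theta\subset\mathbb R^d$ is compact and convex, and the gradient of $g_\theta$ satisfies

$$|\dot g_\theta(i,y)|\le m(y),\qquad |\dot g_\theta(i,y)-\dot g_{\theta'}(i,y)|\le m(y)|\theta-\theta'| \tag{1.3}$$

for a known function $m\ge1$. The known class $\mathbf F$ is uniformly bounded, convex and symmetric about zero. Its size is measured by the uniform entropy

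$$\mathcal E(\epsilon)=\sup_Q\log N(\epsilon,\mathbf F,L_2(Q)),$$

where $Q$ runs over finitely supported probability measures and nets are subsets of $\mathbf F$. The central condition is

**(E)** $\ \epsilon^2\mathcal E(\epsilon)\to0$ as $\epsilon\to0$.

**Example 1.1 (Partially linear weights).** Take $s=2$, $Y=(U,Z)$ and

$$w_1(u,z)=\exp\{\theta^Tz+f(u)\}. \tag{1.4}$$

In Gilbert's vaccine trial application, protection then depends log-linearly on the viral features $z$ and in an unspecified way on the features $u$.

**Example 1.2 (Additive weights).** With several viral distances $u_1,\dots,u_p$, one may take $f(u)=\sum_jf_j(u_j)$ in (1.4).

### 1.1. Identifiability

Identify $\alpha=(\alpha_1,\dots,\alpha_{s-1},0)$ with the function $(i,y)\mapsto\alpha_i$. For $\eta=\alpha+g_\theta+f$, put

$$\pi_\eta(i|y)=\frac{v_i(y)e^{\eta(i,y)}}{\sum_jv_j(y)e^{\eta(j,y)}}.$$

True parameter values carry the subscript 0. The conditional law of $I$ given $Y$ is $\pi=\pi_{\eta_0}$, with $\alpha_{0i}=\log\{\lambda_i/(\lambda_sW_i)\}$. Write $F$ for the law of $Y$. Conversely, any pair $(\eta,F)$ giving all labels positive probability defines a member of the model, with $G\propto\pi_\eta(s|\cdot)F$.

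Let $\mathbf F_1=\{\alpha+f:\max_i|\alpha_i|\le1,\ f\in\mathbf F\}$ and

$$\mathbf O=\{a\in L_2(P):E(a|Y)=0,\ P(au)=0\text{ for all }u\in\mathbf F_1\}.$$

Let $\Pi$ be the orthogonal projection onto $\mathbf O$, and put $q=\dot g_{\theta_0}$. We use two conditions on $P$.

**(I)** The point $\theta_0$ is interior to $\Theta$, $Fm^2<\infty$, $\Pi(g_\theta-g_{\theta_0})\ne0$ for $\theta\ne\theta_0$, and $I(\theta_0)=P\{(\Pi q)(\Pi q)^T\}$ is nonsingular.

**(B)** The bounded elements of $\mathbf O$ are dense in $\mathbf O$.

For $\mathbf F=\{0\}$, the last two requirements in (I) are Gilbert's identifiability and nonsingularity conditions. Condition (B) is automatic when $\mathbf F$ is finite-dimensional, because a dense subspace meets a closed subspace of finite codimension densely. Section 5 verifies it in the examples.

### 1.2. The estimation procedure

Let $\tau=\tau_n$ tend to zero slowly enough. How slowly depends only on $\mathbf F$ and $s$; see (6.2). Put $n'=\lceil\tau n\rceil$, $N=n-n'$ and $J=\lceil\tau^{-1/2}\rceil$. Let $\mathbb F_n$ be the empirical measure of $Y_1,\dots,Y_n$.

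**Step 1 (Sieve MLE).** Form a finite sieve of functions $\eta$ by taking

- $\alpha$ on the grid of mesh $1/n$ in $[-n,n]^{s-1}$;
- $\theta$ in a minimal $1/n$-net of $\Theta$;
- $f$ in a minimal $\tau n^{-1/4}$-net of $\mathbf F$ in $L_2(\text{uniform}\times\mathbb F_n)$, chosen as a function of $\mathbb F_n$.

Let $\tilde\eta=\tilde\alpha+g_{\tilde\theta}+\tilde f$ maximize $\prod_{k\le n'}\pi_\eta(I_k|Y_k)$ over the sieve. Put $\tilde\pi=\pi_{\tilde\eta}$ and $\tilde q=\dot g_{\tilde\theta}$.

**Step 2 (Balanced arrays).** Let $\mathcal K=\{k>n':m(Y_k)\le\tau^{-3/4}n^{1/4}\}$. An *array* is a family $a=(a_k(i):k\in\mathcal K,\ i\le s)$. A function $\phi$ on $\mathbf X$ is identified with the array $\phi(i,Y_k)$. Define

$$\langle a,b\rangle_n=\frac1N\sum_{k\in\mathcal K}\operatorname{Cov}_{\tilde\pi(\cdot|Y_k)}(a_k,b_k),\qquad \|a\|_n^2=\langle a,a\rangle_n,$$

$$R_k(a)=a_k(I_k)-\sum_i\tilde\pi(i|Y_k)a_k(i),\qquad S_n(a)=\frac1N\sum_{k\in\mathcal K}R_k(a),$$

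with $R_k(a)=0$ for $k\notin\mathcal K$. The balanced arrays form the compact, convex, symmetric set

$$\mathbf C_n=\Big\{a:\|a\|_\infty\le\tau^{-1},\ \sup_{u\in\mathbf F_1}|\langle a,u\rangle_n|\le\tau n^{-1/2}\Big\}.$$

**Step 3 (Estimation of $\theta$).** For $j\le d$, let $\hat a_j$ minimize $\|a\|_n$ over $a\in\mathbf C_n$ subject to $\langle a,\tilde q\rangle_n=e_j$, the $j$th unit vector. Set

$$\hat\theta_{nj}=\tilde\theta_j+S_n(\hat a_j),\qquad \hat\sigma_j=\|\hat a_j\|_n.$$

**Step 4 (Estimation of $G$).** Let $\chi_1,\chi_2,\dots$ be the indicators of a countable algebra generating the $\sigma$-field of $\mathbf X$. Let $b_j$ minimize $\|\chi_j-b\|_n$ over

$$\mathbf C_n^0=\{b\in\mathbf C_n:\langle b,\tilde q\rangle_n=0\}.$$

Put $V_k=(R_k(b_1),\dots,R_k(b_J))^T$. Let $\bar V$ and $\hat\Gamma$ be the averages of $V_k$ and $V_kV_k^T$ over $k>n'$. Define

$$p_k=\frac{1-V_k^T(\hat\Gamma+J^{-1}\mathrm{Id})^{-1}\bar V}{N},\qquad \mathbb G_n=\frac{\sum_{k>n',\,I_k=s}p_k\delta_{Y_k}}{\sum_{k>n',\,I_k=s}p_k}.$$

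If Step 3 is infeasible or the last denominator vanishes, the estimators are defined arbitrarily.

Section 2 relates the approach to earlier work. Section 3 gives the information bounds and Section 4 the main theorems. Section 5 returns to the examples, Section 6 contains the proofs, and Section 7 lists what remains open.

## 2. Preliminaries: earlier work and the approach

Later work on parametric weights includes the efficiency theory of Hirose and Lee (2012), quantile estimation by Chen and Liu (2013), and the Box–Cox weights of Chang, Liu, Tian and Li (2026).

With a nonparametric term, the conditional model is a semiparametric logistic regression. Penalized likelihood theory for such models assumes a smooth least favorable direction [Mammen and van de Geer (1997)]. Debiased methods require a second nuisance function to be estimated at a rate [Liu, Zhang and Zhou (2021)]. In model (1.1), either requirement restricts $G$.

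The closest positive result is that of Hirshberg and Wager (2021). Under Donsker conditions, they estimate linear functionals of a regression function efficiently without smoothness of the Riesz representer. Step 3 adapts their idea of minimum-variance balancing weights, which goes back to Donoho (1994); see also Javanmard and Montanari (2014). Step 4 is calibration in the sense of Deville and Särndal (1992), with a growing number of estimated constraints as in Peng and Schick (2013).

On the negative side, Ritov and Bickel (1990) showed that information bounds can be unattainable. Robins, Tchetgen Tchetgen, Li and van der Vaart (2009) proved lower bounds for Hölder classes, and we use a version of their random-sign construction. Shattering conditions appear in the lower bounds of Mou, Wainwright and Bartlett (2022).

We add a joint limit theorem for $(\theta,G)$ beyond the Donsker range, and a converse that matches (E) for every class $\mathbf F$. The main tool is Lemma 6.2. Under (E) the empirical process indexed by $\mathbf F$ may be unbounded. Nevertheless, changing the weight of each observation by a factor $1+o(1)$ makes all the relevant empirical means $o_P(n^{-1/2})$. The resulting arrays are bounded, so the nonlinearity of $\pi_\eta$ costs only the squared error of the sieve MLE. Under the same condition (E), that error is also $o_P(n^{-1/2})$.

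### 2.1. Notation

We write $\mathbb P_n$ for the empirical measure of all the $X_k$. The empirical measures of the last $N$ of the $X_k$ and of the $Y_k$ are $\mathbb P_N$ and $\mathbb F_N$. The standard normal distribution function is $\Phi$. The classes $\mathbf F$ and $\mathbf H$ are assumed to have countable subclasses that are sequentially dense under pointwise convergence, and all choices are made measurably. VW stands for van der Vaart and Wellner (1996).

## 3. Information bounds

Let $\Pi_0$ be the orthogonal projection onto $\mathbf O_0=\{a\in\mathbf O:P(aq)=0\}$. For $h\in L_2(G)$, put $\phi_h(i,y)=\lambda_s^{-1}1\{i=s\}\{h(y)-Gh\}$. Define

$$\tilde l_\theta=I(\theta_0)^{-1}\Pi q,\qquad \tilde l_G(h)=\phi_h-\Pi_0\phi_h. \tag{3.1}$$

**Proposition 3.1 (Information bounds for $\theta$ and $G$).** *Suppose (I) holds and $f_0\in c\mathbf F$ for some $0<c<1$. Then (3.1) gives the efficient influence functions for $\theta$ and $Gh$.*

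**Remark 3.1.** Both functions have conditional mean zero given $I$, so knowing $\lambda$ does not change the bounds. For $\mathbf F=\{0\}$ they are therefore the efficient influence functions of Gilbert (2000).

## 4. Asymptotic behavior of $(\hat\theta_n,\mathbb G_n)$

### 4.1. Asymptotic distributions

**Theorem 4.1 (Asymptotic normality and efficiency).** *Assume (E), (I) and (B). Let $\mathbf H$ be a $G$-Donsker class with envelope in $L_2(G)$. Then $\mathbb G_n$ is a probability measure with probability tending to one, and*

$$\hat\theta_n-\theta_0=\mathbb P_n\tilde l_\theta+o_P(n^{-1/2}),\qquad (\mathbb G_n-G)h=\mathbb P_n\tilde l_G(h)+o_P(n^{-1/2})$$

*for each $h\in\mathbf H$. Moreover,*

$$\sqrt n\,(\hat\theta_n-\theta_0,\ \mathbb G_n-G)\Rightarrow\mathbb Z\quad\text{in }\mathbb R^d\times\ell^\infty(\mathbf H),$$

*where $\mathbb Z$ is tight, centered and Gaussian, with the covariance of $(\tilde l_\theta,\tilde l_G)$. Also $\hat\sigma_j^2\to_P\{I(\theta_0)^{-1}\}_{jj}$. If $f_0\in c\mathbf F$ for some $0<c<1$, the estimator is efficient.*

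**Remark 4.1.** For $\mathbf F=\{0\}$ this is the limit in Gilbert's Theorem 5.4. Where both theorems apply, each coordinate of our estimator agrees with the MLE up to $o_P(n^{-1/2})$.

The side conditions are not nested. We need no concavity. Gilbert's condition (viii) asks for scores that are Hölder of order greater than $d/2$. For $d\ge2$ this forces locally log-linear weights, whereas (1.3) does not. On the other hand, he allows open $\Theta$, rougher scores when $d=1$, and larger classes $\mathbf H$ when the weights are unbounded.

### 4.2. Uniformity and necessity of the entropy condition

For $K\ge1$, let $\mathbf P_K$ consist of the laws in the model with $\theta_0$ interior to $\Theta$ and with the following properties.

(a) $|\alpha_0|\le K$, $Fm^2\le K$, and $F\{\pi(i|\cdot)\pi(s|\cdot)\}\ge1/K$ for $i<s$.

(b) There is a vector $a^*$ of at most $K$ elements of $\mathbf O$ such that $|a^*|\le K$ and
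$$|P\{a^*(g_\theta-g_{\theta_0})\}|\ge|\theta-\theta_0|\quad\text{for all }\theta\in\Theta.$$

These conditions quantify overlap and identifiability. The proof of Theorem 4.1 shows that every law satisfying (I) and (B) lies in some $\mathbf P_K$.

Call an estimator $T_n$ of $\theta_j$ *uniformly root-$n$ normal* on $\mathbf P_K$ if there are statistics $\hat s_n>0$ and a constant $M$ such that

$$\sup_{P\in\mathbf P_K}\sup_x\Big|P^n\Big(\frac{\sqrt n(T_n-\theta_{0j})}{\hat s_n}\le x\Big)-\Phi(x)\Big|\to0,\qquad \sup_{P\in\mathbf P_K}P^n(\hat s_n>M)\to0. \tag{4.1}$$

**Theorem 4.2 (Uniform asymptotic normality).** *Under (E), $\hat\theta_{nj}$ is uniformly root-$n$ normal on every $\mathbf P_K$, with $\hat s_n=\hat\sigma_j$ and $M=K+1$.*

**Theorem 4.3 (Characterization).** *Consider model (1.4) with $z\in[-1,1]$, $\Theta=[-1,1]$ and $m=1$. Let $\mathbf F$ be any bounded, convex, symmetric class of functions of $u$, and let $K\ge11$.*

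A. *A uniformly root-$n$ normal estimator of $\theta$ on $\mathbf P_K$ exists if and only if (E) holds.*

B. *If $\limsup_{\epsilon\to0}\epsilon^2\mathcal E(\epsilon)=\infty$, then no estimator satisfies $T_n-\theta_0=O_P(n^{-1/2})$ uniformly on $\mathbf P_K$.*

## 5. Examples and applications

**Example 5.1 (Example 1.1 continued).** Put $d\nu=\pi(1|y)\pi(2|y)\,dF$. Then $\mathbf O$ consists of the functions $\{1\{i=1\}-\pi(1|y)\}b(y)$ with $b\in L_2(\nu)$ orthogonal to the constants and to $\mathbf F$.

Suppose these span a dense set of square-integrable functions of $U$. The orthogonality condition becomes $E_\nu(b|U)=0$. Truncating $b$ and recentering proves (B) for every $G$. Also

$$I(\theta_0)=\int\{z-E_\nu(Z|U=u)\}\{z-E_\nu(Z|U=u)\}^T\,d\nu.$$

Thus (I) holds if $\theta_0$ is interior, $F|Z|^2<\infty$, and no nontrivial linear combination of the coordinates of $Z$ is a function of $U$. The function $E_\nu(Z|U=\cdot)$ need only be measurable.

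For a Hölder ball of order $\beta$ on $[0,1]^p$, we have $\mathcal E(\epsilon)\asymp\epsilon^{-p/\beta}$, so (E) means $\beta>p/2$. At $\beta=p/2$, Theorem 4.3 rules out uniform root-$n$ normality.

The boundary can be located more finely. For a nonzero concave modulus of continuity $\omega$, let $\mathbf F_\omega$ consist of the functions on $[0,1]$ with $|f|\le1$ and $|f(u)-f(u')|\le\omega(|u-u'|)$. Discretizing on a grid of mesh $t$ gives $\mathcal E(C\omega(t))\le C/t$ and $\mathcal E(c\omega(t))\ge c/t$ for small $t$. Hence (E) holds exactly when $\omega(t)=o(\sqrt t)$.

This includes classes that are not Donsker. Take $\omega(t)=\{t/\log(1/t)\}^{1/2}$ near zero, and let $\psi$ be a compactly supported Lipschitz orthonormal wavelet. For small $c$, the class contains all sums

$$c\sum_{j\le L}\omega(2^{-j})\sum_k\pm\psi(2^ju-k)$$

over wavelets supported in $[0,1]$. Under the uniform law, the expected supremum of the Brownian bridge over these sums is of order $\sum_{j\le L}j^{-1/2}$, which diverges.

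**Example 5.2 (Example 1.2 continued).** Let each $f_j$ range over $\mathbf F_\omega$ with $\omega(t)=o(\sqrt t)$. Then (E) holds for any fixed number $p$ of components.

Suppose that $w_1$, and the density of $U$ on $[0,1]^p$ under $G$, are bounded away from zero and infinity. The same is then true of the density $r$ of $U$ under $\nu$. Let $A$ be the projection onto additive functions in Lebesgue $L_2$, which preserves boundedness. The map

$$b\mapsto b-r^{-1}A\{rE_\nu(b|U)\}$$

is a continuous projection of $L_2(\nu)$ onto the orthocomplement of the additive functions, and it preserves boundedness. Applying it to truncations of $b$ proves (B). Theorem 4.1 therefore applies under (I), without continuity of the density.

## 6. Proofs

**Proof of Proposition 3.1.** Let $b$ be bounded with $Fb=0$, let $\beta\in\mathbb R^d$, and let $u$ lie in the span of $\mathbf F_1$. For small $|t|$, the pair

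$$\eta_t=\alpha_0+g_{\theta_0+t\beta}+f_0+tu,\qquad dF_t\propto(1+tb)1\{m\le1/|t|\}\,dF$$

defines a law $P_t$ in the model. We have $F(m>1/|t|)=o(t^2)$ and $|\partial_t\sqrt{\pi_{\eta_t}}|\le Cm$. So the path is differentiable in quadratic mean, with score $b+\beta^Tq+u-E(\beta^Tq+u|Y)$.

These scores form a linear space whose closure consists of the centered functions orthogonal to $\mathbf O_0$. The coordinates of $\tilde l_\theta$ lie in this closure, and their inner products with the score form the vector $\beta$. Since $dP_t/dP$ is uniformly bounded, $Gh=E\{h(Y)|I=s\}$ is differentiable along the path with gradient $\phi_h$. The projection of $\phi_h$ onto the closure is $\tilde l_G(h)$. ∎

A class *$t$-shatters* a finite set $A$ if there is a function $r$ with the following property: for every $A'\subset A$, some member of the class is at most $r$ on $A'$ and at least $r+t$ on $A\setminus A'$. Let $\operatorname{fat}(t)$ be the supremum of the sizes of such sets. The Varshamov–Gilbert bound gives $\operatorname{fat}(t)\le C\mathcal E(ct)$ for any class and its uniform entropy. We use two results of Rudelson and Vershynin (2006, Theorems 1.3 and 4.4), in which $c,C$ are absolute constants.

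**(RV1)** If $\operatorname{fat}(4t)\le\operatorname{fat}(t)/2$ for all $t>0$, then $\mathcal E(t)\le C\operatorname{fat}(ct)$.

**(RV2)** If $A\subset[-1,1]^N$, $0<t<1/2$ and $v=\operatorname{fat}(ct)\ge1$, then
$$\log N(t,A,\|\cdot\|_\infty)\le Cv\log\{N/(vt)\}\log^{1/2}(2N/v).$$

From (RV2) we need only the weaker bound $C_tv^{3/4}N^{1/4}$, which also holds when $v=0$.

**Lemma 6.1.** *If $t^2\operatorname{fat}(t)$ for the class $\mathbf F$ tends to zero, or is bounded, as $t\to0$, then the same is true of $t^2\mathcal E(t)$.*

**Proof.** Put $D(t)=\sup_{r\ge t}(r/t)\operatorname{fat}(r)$. This function is finite and nonincreasing, dominates $\operatorname{fat}$, and satisfies $D(4t)\le D(t)/4$.

Adjoin points $1,2,\dots$ to the domain, and allow the value at point $j$ to be any element of $\{0\}\cup\{t:D(t)\ge j\}$. The enlarged class has dimension $\operatorname{fat}(t)+\lfloor D(t)\rfloor$, which satisfies the hypothesis of (RV1). Hence $\mathcal E(t)\le CD(ct)$. Finally, $t^2D(t)=\sup_{r\ge t}(t/r)\,r^2\operatorname{fat}(r)$ inherits either property. ∎

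For functions $c_i$ with $\sum_i|c_i(y)|\le1$, put $\varphi_u(y)=\sum_ic_i(y)u(i,y)$. Define

$$B_N(\delta)=\sup_{F,(c_i)}E\sup_{u\in\mathbf F_1}\{(\mathbb F_N-F)\varphi_u-\delta\,\mathbb F_N|\varphi_u|\}.$$

The inner supremum is nonnegative, since $0\in\mathbf F_1$. Under (E), the classes $\{\varphi_u\}$ have a common uniform entropy bound that is $o(\epsilon^{-2})$. Dudley's bound, truncated at $n^{-1/2}$, therefore gives

$$E\sup_{u\in\mathbf F_1}|(\mathbb F_n-F)\varphi_u|\le Cn^{-1/2}\log n. \tag{6.1}$$

The next lemma shows that the $L_1$ penalty brings this below $n^{-1/2}$. Its first step is the offset symmetrization of Liang, Rakhlin and Sridharan (2015).

**Lemma 6.2.** *Under (E), $\sqrt N B_N(\delta)\to0$ for every $\delta\in(0,1)$.*

**Proof.** The expression inside the supremum equals

$$\{(1-\delta)\mathbb F_N\varphi_u^+-F\varphi_u^+\}+\{F\varphi_u^--(1+\delta)\mathbb F_N\varphi_u^-\}.$$

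By symmetry, the positive and negative parts range over the same class $\Psi$. In each term, Jensen's inequality lets us replace $F$ by an independent empirical measure $\mathbb F_N'$. For $0<a<b$,

$$a\mathbb F_N'\psi-b\mathbb F_N\psi=\frac{a+b}2\Big\{(\mathbb F'_N-\mathbb F_N)\psi-\frac{b-a}{a+b}(\mathbb F'_N+\mathbb F_N)\psi\Big\}.$$

Exchange the paired observations at random. With independent random signs $\xi_k$ and $\gamma=\delta/3$, we obtain

$$B_N(\delta)\le\frac6N\sup_{(c_i),\,y_1,\dots,y_N}E\sup_{\psi\in\Psi}\sum_k(\xi_k-\gamma)\psi(y_k).$$

Fix the points $y_k$. Let $\kappa=\gamma/4$ and $t_l=t_0(1+\kappa)^l$, with $t_0>0$ chosen below. Positive parts and truncations do not increase the fat-shattering dimension. So the classes involved have a common dimension bound $v(t)=o(t^{-2})$, vanishing for large $t$.

Apply (RV2) to $(\psi\wedge2t_l)/(2t_l)$ at radius $\kappa/5$. Rescale the net and threshold it at $(t_l+t_{l+1})/2$. This produces a family $\mathcal S_l$ of subsets of $\{1,\dots,N\}$ with

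$$\log|\mathcal S_l|\le C_\delta N^{1/4}v(c_\delta t_l)^{3/4},$$

such that each $\psi$ has a set $S_l\in\mathcal S_l$ satisfying

$$\{k:\psi(y_k)\ge t_{l+1}\}\subset S_l\subset\{k:\psi(y_k)\ge t_l\}.$$

Put $\psi^*=\sum_{l\ge1}(t_l-t_{l-1})1_{S_l}$. At each point, $0\le\psi-\psi^*\le2\kappa\psi+t_0$. Consequently

$$(\xi_k-\gamma)\psi(y_k)\le(\xi_k-\gamma/2)\psi^*_k+t_0.$$

Since $Ee^{\gamma(\xi_k-\gamma/2)}\le1$, we have $E\max_{S\in\mathcal S_l}\sum_{k\in S}(\xi_k-\gamma/2)\le\gamma^{-1}\log|\mathcal S_l|$. Hence

$$E\sup_\psi\sum_k(\xi_k-\gamma)\psi(y_k)\le Nt_0+C_\delta N^{1/4}\sum_{l\ge1}t_l\,v(c_\delta t_l)^{3/4}.$$

The last sum is $o(t_0^{-1/2})$ as $t_0\to0$, because $t\,v(c_\delta t)^{3/4}=o(t^{-1/2})$ and the $t_l$ are geometric. With $t_0=\epsilon N^{-1/2}$, the bound is $\epsilon\sqrt N+o(\sqrt N)$. Since $\epsilon>0$ is arbitrary, the lemma follows. ∎

We require of $\tau=\tau_n\to0$ that, for large $n$,

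$$\tau\ge\frac1{\log n},\qquad \mathcal E(\tau n^{-1/4})\le\tau^3n^{1/2},\qquad \max_{n/2\le N\le n}B_N(\tau)\le\tau^2n^{-1/2}. \tag{6.2}$$

Under (E), these inequalities hold eventually for each constant $\tau$, and they persist when $\tau$ is increased. So they hold for every sequence tending to zero slowly enough.

From here through the proof of Theorem 4.2, (E) is assumed and $P$ may vary with $n$ in a fixed $\mathbf P_K$. Constants depend only on the model and $K$. Put

$$\Delta=\eta_0-\tilde\eta,\qquad \ell=\log(\pi/\tilde\pi),\qquad \rho_\eta^2(y)=\sum_i\big\{\sqrt{\pi_\eta(i|y)}-\sqrt{\pi(i|y)}\big\}^2,\qquad \rho=\rho_{\tilde\eta}.$$

Labels with $v_i(y)=0$ play no role. The functions $\ell$ and $\Delta$ differ by a function of $y$, and $|\ell|\le2\max_i|\Delta(i,y)|$.

**Lemma 6.3.** *We have $\mathbb F_n\rho^2=O_P(\tau^2n^{-1/2})$ and $|\tilde\theta-\theta_0|=O_P(\tau n^{-1/4})$. With probability tending to one, $|\tilde\alpha-\alpha_0|\le C$ and $|\ell(i,Y_k)|\le C$ for all $k\in\mathcal K$.*

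**Proof.** The first claim follows the argument of Barron and Cover (1991). Let $L(\eta)=\prod_{k\le n'}\pi_\eta(I_k|Y_k)/\pi(I_k|Y_k)$. Given $\mathbb F_n$, the sieve is fixed and $Y_1,\dots,Y_{n'}$ is a sample without replacement. Maclaurin's inequality gives

$$E\{L(\eta)^{1/2}|\mathbb F_n\}\le(1-\mathbb F_n\rho_\eta^2/2)^{n'}\le\exp(-n'\mathbb F_n\rho_\eta^2/2).$$

Let $\eta^*$ be formed from the net points nearest to $\alpha_0,\theta_0,f_0$. Since $L(\tilde\eta)\ge L(\eta^*)$,

$$\frac{n'}2\mathbb F_n\rho^2\le\log\sum_\eta L(\eta)^{1/2}e^{n'\mathbb F_n\rho_\eta^2/2}-\frac12\log L(\eta^*).$$

The first term has expectation at most $\tau^3n^{1/2}+C\log n$, by Jensen's inequality and (6.2). At each $y$, the Kullback–Leibler divergence of $\pi$ from $\pi_{\eta^*}$ is at most $\max_i(\eta^*-\eta_0)^2$. So the second term has expectation at most $Cn'\tau^2n^{-1/2}$. This proves the first claim.

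For $i<s$, property (a) shows that the set $\{\pi(i|y)\pi(s|y)\ge1/(2K),\ m(y)\le2K\}$ has $F$-measure at least $1/(4K)$. With probability tending to one it contains a sample point at which $\rho$ is so small that

$$|\Delta(i,y)|=|\ell(i,y)-\ell(s,y)|\le1.$$

This bounds $|\tilde\alpha_i-\alpha_{0i}|$. Thus

$$\Delta=g_{\theta_0}-g_{\tilde\theta}+u\quad\text{with }u\in C\mathbf F_1. \tag{6.3}$$

Put $\delta=|\tilde\theta-\theta_0|$ and regard $\Delta$ as a fixed function. By (b), $\delta\le|F\,E(a^*\Delta|Y)|$. Replacing $F$ by $\mathbb F_n$ costs $O_P(n^{-1/2}\log n)$. This follows from (6.1) for the term $u$, and from the maximal inequality for Lipschitz parametric classes for the other term. Since $E(a^*|Y)=0$, we may then replace $\Delta$ by $\ell$.

Fix $R\ge1$. Where $m\delta\le R$, the function $\ell$ is bounded, so $E(|\ell|\,|Y)\le C_R\rho$. Elsewhere $|\ell|\le Cm\delta$. Therefore

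$$\delta\le C_R\mathbb F_n\rho+C\delta\,\mathbb F_n\big(m1\{m>R/\operatorname{diam}\Theta\}\big)+O_P(n^{-1/2}\log n).$$

The coefficient of $\delta$ on the right is at most $C/R+o_P(1)$. Taking $R$ large gives the rate for $\delta$. Finally $\max_{k\in\mathcal K}m(Y_k)\delta=O_P(\tau^{1/4})$, which bounds $\ell$ on $\mathcal K$. ∎

We work henceforth on the event in Lemma 6.3. Let $\mathcal D$ be generated by all the $Y_k$ and the first $n'$ labels. The arrays $\hat a_j$ and $b_j$ are $\mathcal D$-measurable. Define

$$M_n(a)=\frac1N\sum_{k\in\mathcal K}\Big\{a_k(I_k)-\sum_i\pi(i|Y_k)a_k(i)\Big\}.$$

For $\mathcal D$-measurable $a$, this is conditionally a sum of independent centered terms. The conditional variance $v_n(a)$ of $\sqrt NM_n(a)$ satisfies

$$v_n(a)\le C\|a\|_n^2,\qquad \big|v_n(a)-\|a\|_n^2\big|\le C\|a\|_\infty^2\,\mathbb F_N\rho. \tag{6.4}$$

**Lemma 6.4.** *Uniformly over $a\in\mathbf C_n$,*

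$$S_n(a)=M_n(a)+\langle a,\tilde q\rangle_n^T(\theta_0-\tilde\theta)+O_P(\tau n^{-1/2}).$$

**Proof.** We have $S_n(a)-M_n(a)=\langle a,e^\ell-1\rangle_n$ and $\langle a,\Delta\rangle_n=\langle a,\ell\rangle_n$. For bounded $\ell$, $|e^\ell-1-\ell|\le C(e^{\ell/2}-1)^2$. The two expressions thus differ by at most $C\tau^{-1}\mathbb F_N\rho^2=O_P(\tau n^{-1/2})$.

Now use (6.3). The term $u$ contributes at most $C\tau n^{-1/2}$. Linearizing $g$ at $\tilde\theta$ leaves an error of at most $C\tau^{-1}|\tilde\theta-\theta_0|^2\mathbb F_Nm=O_P(\tau n^{-1/2})$. ∎

**Lemma 6.5.** *Let $a^\circ\in\mathbf O$ be bounded uniformly in $n$, and fix $c>0$. There are arrays $a$ with $\|a-a^\circ\|_n=o_P(1)$ that lie in $c\,\mathbf C_n$ with probability tending to one.*

**Proof.** By scaling, assume $|a^\circ|\le1$. The functions $\varphi_u=E(a^\circ u|Y)$ have $F$-mean zero. By convexity of $\mathbf F_1$, the minimax theorem and (6.2),

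$$\min_{|\beta_k|\le\tau}\ \sup_{u\in\mathbf F_1}\frac1N\sum_{k>n'}(1-\beta_k)\varphi_u(Y_k)=\sup_{u\in\mathbf F_1}\{\mathbb F_N\varphi_u-\tau\mathbb F_N|\varphi_u|\}=O_P(\tau^2n^{-1/2}).$$

Take a minimizer and set

$$a_k(i)=(1-\beta_k)\,a^\circ(i,Y_k)\,e^{\ell(i,Y_k)}.$$

This array is bounded by a constant and centered under $\tilde\pi$. Hence

$$\langle a,u\rangle_n=\frac1N\sum_{k\in\mathcal K}(1-\beta_k)\varphi_u(Y_k).$$

By Markov's inequality, the fraction of indices $k>n'$ outside $\mathcal K$ is $O_P(\tau^{3/2}n^{-1/2})$. Since $\mathbf F_1$ is bounded and symmetric, $\sup_u|\langle a,u\rangle_n|=o_P(\tau n^{-1/2})$. Finally, $\|a-a^\circ\|_n\le C\{\tau+(\mathbb F_N\rho^2)^{1/2}\}$. ∎

**Proof of Theorem 4.2.** Let $a^\circ\in\mathbf O^d$ be bounded uniformly in $n$, with $P(a^\circ q^T)=\mathrm{Id}$. Lemma 6.3, the bound $Fm^2\le K$ and Chebyshev's inequality give

$$\|\tilde q_j-q_j\|_n\to_P0,\qquad \langle a^\circ,q^T\rangle_n\to_P\mathrm{Id},\qquad \|a_j^\circ\|_n=\|a_j^\circ\|_{L_2(P)}+o_P(1).$$

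Apply Lemma 6.5 to each coordinate with $c=1/(2d)$. The resulting vector $a$ satisfies $\langle a,\tilde q^T\rangle_n\to_P\mathrm{Id}$. Multiplying $a$ by the inverse of this matrix gives arrays that are feasible in Step 3 with probability tending to one. Thus

$$\hat\sigma_j\le\|a_j^\circ\|_{L_2(P)}+o_P(1). \tag{6.5}$$

By (b), all singular values of $P(a^*q^T)$ are at least one. Its pseudoinverse applied to $a^*$ gives such an $a^\circ$ with $|a^\circ|\le K$. Hence $\hat\sigma_j\le K+o_P(1)$. Also $1\le\hat\sigma_j\|\tilde q_j\|_n$, so $1/\hat\sigma_j=O_P(1)$.

Lemma 6.4 yields

$$\hat\theta_{nj}-\theta_{0j}=M_n(\hat a_j)+o_P(n^{-1/2}). \tag{6.6}$$

By (6.4), $v_n(\hat a_j)=\hat\sigma_j^2+o_P(1)$. The summands of $\sqrt NM_n(\hat a_j)$ are bounded by $2N^{-1/2}\log n$. The Berry–Esseen theorem, applied given $\mathcal D$, and the fact that $N/n\to1$ give the normal limit. Since the sequence of laws in $\mathbf P_K$ was arbitrary, the convergence is uniform. ∎

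**Proof of Theorem 4.1.** Now $P$ is fixed. By (B), there are bounded $a^\circ\in\mathbf O^d$ arbitrarily close to $\tilde l_\theta$ in $L_2(P)$. After a linear correction they satisfy $P(a^\circ q^T)=\mathrm{Id}$.

Twice any such vector satisfies the inequality in (b) near $\theta_0$. For every other $\theta$, (I) and (B) give a bounded $a\in\mathbf O$ with $P\{a(g_\theta-g_{\theta_0})\}\ne0$. Compactness now yields (b) for some $K$. Property (a) holds for large $K$ because $\pi(s|y)>0$. So the preceding results apply.

For $\phi,\phi'\in L_2(P)$,

$$\|\phi\|_n^2\le C\,\mathbb F_NE(\phi^2|Y),\qquad \langle\phi,\phi'\rangle_n\to_PF\operatorname{Cov}(\phi,\phi'|Y). \tag{6.7}$$

The inequality holds because $\ell$ is bounded. The limit follows from Lemma 6.3 for bounded functions, and then in general by approximation.

Suppose an array $a$ lies in an $O_P(J)$ multiple of $\mathbf C_n$ and $\|a\|_n=O_P(1)$. Then

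$$\langle a,\phi\rangle_n\to_P0\quad\text{for every fixed }\phi\perp\mathbf O. \tag{6.8}$$

Indeed, this is immediate when $\phi$ is a function of $y$ plus an element of the span of $\mathbf F_1$. Such functions are dense in $\mathbf O^\perp$, and (6.7) controls the approximation.

*The estimator of $\theta$.* By (6.8), $\langle\hat a_j,\Pi q\rangle_n\to_Pe_j$. Therefore

$$\|\hat a_j-\tilde l_{\theta,j}\|_n^2=\hat\sigma_j^2-\{I(\theta_0)^{-1}\}_{jj}+o_P(1).$$

By (6.5), the right side is at most $o_P(1)$. So $\hat\sigma_j^2$ is consistent and $\|\hat a_j-\tilde l_{\theta,j}\|_n\to_P0$.

For fixed $a\in\mathbf O$ we have $M_n(a)=\mathbb P_na+o_P(n^{-1/2})$, since the omitted terms are centered and have total variance $o(n)$. The expansion of $\hat\theta_n$ now follows from (6.4) and (6.6).

*The calibration arrays.* Suppose $a$ is as in (6.8) and also $\langle a,\tilde q\rangle_n=0$. Then (6.8) extends to all $\phi\perp\mathbf O_0$. With (6.7), this gives

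$$\|\phi-a\|_n^2=\|\phi-\Pi_0\phi\|_n^2+\|\Pi_0\phi-a\|_n^2+o_P(1),\qquad \phi\in L_2(P). \tag{6.9}$$

Every element of $\mathbf O_0$ is at distance $o_P(1)$ from $\mathbf C_n^0$. To see this, approximate it by $a\in\frac12\mathbf C_n$ using (B) and Lemma 6.5. Then subtract $\sum_j\langle a,\tilde q_j\rangle_n\hat a_j$, whose coefficients are small. It follows from (6.9) that $\|b_j-\Pi_0\chi_j\|_n\to_P0$ for each $j$. Also $\|b_j\|_n\le1$ for all $j$.

Write $b=(b_1,\dots,b_J)^T$ and $\Gamma=\langle b,b^T\rangle_n$. The vector

$$\bar c(\phi)=(\Gamma+J^{-1}\mathrm{Id})^{-1}\langle b,\phi\rangle_n$$

minimizes $\|\phi-c^Tb\|_n^2+|c|^2/J$. Comparison with $c=0$ shows that its $\ell_1$ norm is at most $J\|\phi\|_n$, so (6.9) applies to $\bar c(\phi)^Tb$. The $\Pi_0\chi_j$ span a dense subspace of $\mathbf O_0$. Comparison with fixed, finitely supported vectors $c$ therefore gives

$$\|\bar c(\phi)^Tb-\Pi_0\phi\|_n\to_P0. \tag{6.10}$$

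*The estimator of $G$.* Put $\Xi=\sqrt NM_n(b)$. By (6.4) and Lemma 6.4,

$$|\Xi|=O_P(\sqrt J),\qquad \|\sqrt N\bar V-\Xi\|_\infty=O_P(\tau).$$

Since $J$ and $\tau^{-1}$ are at most $\log n$, we get $\max_k|Np_k-1|\to_P0$. Thus $\mathbb G_n$ is a probability measure with probability tending to one, and

$$(\mathbb G_n-G)h=\{1+o_P(1)\}\{\mathbb P_N\phi_h-\hat c(\phi_h)^T\bar V\}, \tag{6.11}$$

where the first factor does not depend on $h$ and

$$\hat c(\phi)=(\hat\Gamma+J^{-1}\mathrm{Id})^{-1}\frac1N\sum_{k>n'}\phi(X_k)V_k.$$

The class $\mathbf A=\{\phi_h:h\in\mathbf H\}$ is centered and has a square-integrable envelope. Conditioning on the size of sample $s$ shows that it is $P$-Donsker.

Compare $N^{-1}\sum_k\phi(X_k)V_{kj}$ with $\langle b_j,\phi\rangle_n$, uniformly in $\phi\in\mathbf A$. By symmetrization and contraction, its deviation from its conditional mean given $\mathcal D$ has expected supremum $O(\tau^{-1}n^{-1/2})$. By Cauchy–Schwarz, that conditional mean differs from $\langle b_j,\phi\rangle_n$ by $O_P\{\tau^{-1}(\mathbb F_N\rho^2)^{1/2}\}$. The same two bounds, with $\tau^{-2}$ in place of $\tau^{-1}$, hold for the entries of $\hat\Gamma-\Gamma$. Both inverse matrices have norm at most $J$. Hence

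$$\sup_{\phi\in\mathbf A}|\hat c(\phi)-\bar c(\phi)|=O_P(n^{-1/5}). \tag{6.12}$$

As $J\tau\to0$, it follows that

$$\sqrt N\,\hat c(\phi)^T\bar V=\bar c(\phi)^T\Xi+o_P(1)\quad\text{uniformly on }\mathbf A. \tag{6.13}$$

For fixed $\phi$, (6.4) and (6.10) show that the right side is $\sqrt n\,\mathbb P_n\Pi_0\phi+o_P(1)$. With (6.11), this proves the expansion of $\mathbb G_nh$ and joint finite-dimensional convergence.

*Asymptotic equicontinuity.* Draw new labels $I_k'$ independently from $\pi(\cdot|Y_k)$ for $k>n'$. Keep the same arrays, and define $X_k'$, $\hat\Gamma'$ and $c'(\phi)$ with these labels. Since (6.12) also holds for $c'$, it suffices to treat the process $c'(\phi)^T\Xi$. Cauchy–Schwarz gives

$$c'(\phi)^T(\hat\Gamma'+J^{-1}\mathrm{Id})c'(\phi)\le\frac1N\sum_k\phi(X_k')^2.$$

Put $\Lambda=1+J\|\hat\Gamma-\hat\Gamma'\|$. Then $\hat\Gamma\preceq\Lambda(\hat\Gamma'+J^{-1}\mathrm{Id})$. Since the two matrices have the same conditional mean,

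$$E\Lambda\le1+CJ^2\tau^{-2}N^{-1/2}\to1.$$

Let $\mathbf A_\delta$ consist of the differences of elements of $\mathbf A$ with $L_2(P)$ norm below $\delta$. Condition on the $\sigma$-field $\mathcal D'$ generated by $\mathcal D$ and the new labels. Symmetrization with standard normal multipliers $\zeta_k$ replaces $\Xi$ by $N^{-1/2}\sum_k\zeta_kV_k$. Given all labels, this vector is Gaussian with covariance $\hat\Gamma$. Since $c'$ is linear, the Sudakov–Fernique inequality gives

$$E\Big(\sup_{\mathbf A_\delta}|c'(\phi)^T\Xi|\,\Big|\,\mathcal D'\Big)\le C\,E(\Lambda^{1/2}|\mathcal D')\ E_\zeta\sup_{\mathbf A_\delta}\Big|\frac1{\sqrt N}\sum_k\zeta_k\phi(X_k')\Big|.$$

The first factor is $O_P(1)$. The $X_k'$ are i.i.d. $P$. By the multiplier inequality and the Donsker property (VW, Sections 2.3 and 2.9), the mean of the second factor tends to zero as $n\to\infty$ and then $\delta\to0$.

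This proves equicontinuity of the correction in (6.11). The term $\sqrt N\mathbb P_N\phi_h$ is asymptotically equicontinuous as well, and $\mathbf A$ is totally bounded. Weak convergence follows. Efficiency follows from Proposition 3.1, since coordinatewise efficiency and asymptotic tightness imply efficiency in $\ell^\infty$ [van der Vaart (1998), Section 25.7]. ∎

**Proof of Theorem 4.3.** Sufficiency in A is Theorem 4.2. For the converse, suppose $\mathbf F$ shatters $L$ points at scale $2\epsilon$, with $\epsilon\le1$.

For each $\omega\in\{-1,1\}^L$, half the difference of two shattering functions has signs $\omega$ and absolute values at least $\epsilon$. Comparing support functions shows that the convex hull of these vectors contains $[-\epsilon,\epsilon]^L$. So some $f_\omega\in\mathbf F$ takes exactly the values $\epsilon\omega$ on the $L$ points.

Let $U$ be uniform on these points, and let $Z\in\{-1,1\}$ have $E(Z|U)=\omega_U/2$. Put $t=\tanh(\epsilon/2)$, and define $\theta_1$ by $\tanh(\theta_1/2)=t/2$. With $\alpha=0$ and this covariate law, consider

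$$P_{0,\omega}:\ (\theta,f)=(0,f_\omega),\qquad P_{1,\omega}:\ (\theta,f)=(\theta_1,0).$$

These laws belong to $\mathbf P_{11}$. Indeed, $\pi\in[1/4,3/4]$ and $\operatorname{Var}(Z|U)=3/4$. In the notation of Example 5.1, property (b) holds with

$$a^*=\tfrac{64}9\{1\{I=1\}-\pi(1|Y)\}\{Z-E_\nu(Z|U)\}.$$

Let $Q_j$ be the average of $P_{j,\omega}^n$ over $\omega$. The covariates have the same law under $Q_0$ and $Q_1$. Given all covariates, the blocks of labels belonging to distinct values of $U$ are independent.

The sign $2\cdot1\{I=1\}-1$ has conditional mean $t\omega_U$ under $P_{0,\omega}$ and $tZ/2$ under $P_{1,\omega}$. If a value of $U$ occurs once, the posterior mean of $\omega_U$ is $Z/2$. Such a block therefore has the same conditional law under both mixtures.

For any other block, convexity bounds the Kullback–Leibler divergence by $(3t/2)^2/(1-t^2/4)\le\epsilon^2$ per observation. The expected number of observations in such blocks is at most $n^2/L$. Pinsker's inequality gives

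$$\|Q_0-Q_1\|_{\mathrm{TV}}\le\epsilon n/\sqrt L. \tag{6.14}$$

Note also that $\theta_1\sim\epsilon/2$ as $\epsilon\to0$.

Suppose (E) fails. By Lemma 6.1, there is $c>0$ for which the construction is available along a sequence $L\to\infty$ with $\epsilon=\sqrt{c/L}$. Take $n=\lfloor\kappa L\rfloor$ with $\kappa>0$ fixed. Then (6.14) is at most $\kappa\sqrt c$, while $\sqrt n\,\theta_1\to\sqrt{c\kappa}/2$. If $T_n$ satisfied (4.1), we would have

$$Q_0(T_n\le0)\to\tfrac12,\qquad \limsup Q_1(T_n\le0)\le\Phi\{-\sqrt{c\kappa}/(2M)\}.$$

Hence $\frac12-\Phi\{-\sqrt{c\kappa}/(2M)\}\le\kappa\sqrt c$. The left side is of order $\sqrt\kappa$, so this fails for small $\kappa$. This proves A.

Under the hypothesis of B, Lemma 6.1 permits $\epsilon\to0$ with $c_L=L\epsilon^2\to\infty$. Take $n=\lfloor Lc_L^{-3/4}\rfloor$. Then (6.14) tends to zero and $\sqrt n\,\theta_1\to\infty$. A uniformly root-$n$ consistent estimator would make the test $1\{T_n>\theta_1/2\}$ consistent between $Q_0$ and $Q_1$, which is impossible. ∎

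## 7. Discussion and further problems

Under (I) and (B), the conclusion of Gilbert's theorem survives the addition of any bounded, convex, symmetric component with entropy $o(\epsilon^{-2})$. If $G$ is unrestricted and the normal approximation for $\theta$ is to be uniform, no larger component can be admitted even in model (1.4). Three questions remain.

**Problem 7.1 (The uncorrected MLE).** For infinite-dimensional $\mathbf F$, the results concern the corrected estimator. We have not determined when the likelihood maximizer itself is efficient.

**Problem 7.2 (Condition (B)).** Theorem 4.2 needs only the bounded functions in (b), whereas our efficiency proof needs bounded functions to be dense in $\mathbf O$. We do not know the smallest attainable variance when they are not.

**Problem 7.3 (Other converses).** Theorem 4.3 concerns uniform inference on $\theta$. It does not characterize the classes that allow efficiency at each fixed law, or efficiency for $G$ alone.
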